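# Identification and Estimation of Survival with Missing not at Random Censoring Indicators and an Unknown Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** When censoring indicators are missing not at random, Escobar-Bach and Goudet estimate the conditional survival function under a known copula for the missingness mechanism, and leave the case of an unknown copula open. We show that, with at least two continuous covariates, the copula can be left unspecified. It suffices that the log-hazard satisfies some polynomial differential equation, which need not be known. This covers the Cox, accelerated failure time, transformation and additive models with nonparametric components, and all smooth neural networks. For generic smooth censoring and missingness mechanisms, the hazard is identified up to one multiplicative constant within the union of all these models. Hence all hazard ratios are identified. Among analytic copulas, so are the survival function and the copula. The result fails with one covariate. We then construct a single estimator, using neither the copula nor the form of the model, which recovers the hazard ratios uniformly at the rate $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$. For a Gaussian copula with unknown correlation, the resulting generalized Beran estimator is asymptotically equivalent to its oracle version.

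## 1 Introduction

In many survival studies the follow-up time is recorded for everyone, but for some individuals it is not known whether it ended with the event of interest or with censoring. The Beran estimator [4] is then unavailable. If the indicators are missing at random (MAR), they can be replaced by estimated conditional probabilities, as in presmoothing [8]. If they are missing not at random (MNAR), these probabilities are not identified without further assumptions, since every MNAR model has a MAR counterpart with the same fit [16].

Existing approaches therefore specify the mechanism. For missing causes of failure, a likelihood with a model for the missingness is used in [18], and sensitivity analyses are developed in [17] and [3]. Escobar-Bach and Goudet [10] link the censoring and missingness indicators by a copula, estimate the margins by neural networks, and plug the result into a generalized Beran estimator. Their theory needs the whole copula to be known. In their application it is not, and they estimate a Gaussian correlation from the data. They leave open the theory for an unknown copula, as well as for a copula that varies with time or covariates.

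The closest identification results concern sample selection. Unknown dependence is usually handled there with an excluded variable [7, 2, 6]. When the outcome equation has a linear index, nonlinearity of the selection probability can replace the exclusion [1, 9, 20, 14]. In each of these results the analyst must know which restriction the outcome satisfies.

Here we show that, for missing censoring indicators, any restriction expressed by a polynomial differential equation generically suffices, and that one need not know which restriction holds. The starting point is that the hazard of the follow-up time is observed. Changing the copula can only add to the log-hazard of the event a function of two probabilities. With time and two covariates, such a function is too special to carry one regression model into another. A constant factor is all that remains undetermined.

Several tools are borrowed. That superpositions of functions of fewer variables satisfy differential equations goes back to Hilbert and Ostrowski [19], and is developed for neural networks in [11]. The dimension count for solutions is a smooth version of Ritt–Kolchin reduction [15]. Confining non-identified cases to the solutions of a differential equation is familiar in causal discovery [13]. Our contributions are the identification theorem, a nearly Lipschitz stability inequality, and an estimator that adapts to the unknown model.

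Section 2 describes the model and determines the identified set. Section 3 treats stability and estimation, and Section 4 discusses the limits of the results. The proofs are given in the appendix.

## 2 Unknown Copula

### 2.1 Model and Assumptions

Let $X\in[0,1]^{d-1}$ be a covariate vector with density $f_X>0$. The survival time $Y>0$ and the censoring time $C>0$ are independent given $X$. Put $T=\min(Y,C)$ and $\delta=\mathbb 1_{\{Y\le C\}}$, and let $\xi=1$ if $\delta$ is recorded and $\xi=0$ otherwise. We observe $n$ independent copies of $(T,X,\xi,\xi\delta)$.

We work on the time window $[0,1]$ and write $w=(t,x)\in\Omega:=[0,1]^d$. Let $\lambda_Y,\lambda_C$ be the conditional hazards, $\lambda=\lambda_Y+\lambda_C$ the hazard of $T$, and $F(t|x)$ the conditional distribution function of $Y$. Given $(T,X)=w$, denote the probabilities of $\{\delta=1\}$, $\{\xi=1\}$ and $\{\xi\delta=1\}$ by $p(w)$, $q(w)$ and $r(w)$. With uniform margins, the copula model of [10] reads
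$$p=\lambda_Y/\lambda,\qquad r=D(p,q). \tag{2.1}$$

A *model* is a quadruple $(\lambda_Y,\lambda_C,q,D)$ in which the hazards are continuous and positive, $q$ is continuous with values in $(0,1)$, and $D$ is any copula. Two models are *equivalent* if they have the same $(\lambda,q,r)$, that is, the same law of the observations on the window. With $\Phi$ the standard normal distribution function, we set
$$f=\log\lambda_Y,\qquad a=\log\lambda,\qquad h=\Phi^{-1}(p),\qquad \ell=\Phi^{-1}(q).$$
The components of $(f,h,\ell,D)$ can be chosen independently. Given $f$, the pair $(h,\ell)$ describes censoring and missingness. The true model satisfies the following condition.

**Assumption $(\mathcal R)$.** We have $d\ge3$ and $f_X,f,h,\ell\in C^\infty(\Omega)$. For each $v_2\in(0,1)$, the function $D(\cdot,v_2)$ is strictly increasing.

The $k$-jet of a function $\varphi$ at $w$ is the vector
$$J^k\varphi(w)=(\partial^\alpha\varphi(w))_{|\alpha|\le k}\in\mathbb R^{n_k},\qquad n_k=\tbinom{k+d}{d}.$$
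Let $U$ be $\Omega$ or a nonempty open subset of it, and let $m\geq1$. Denote by $\mathcal S_m(U)$ the set of $\varphi\in C^\infty(U)$ such that $P(J^m\varphi)\equiv0$ for some nonzero real polynomial $P$ of degree at most $m$. The polynomial may depend on $\varphi$. These sets increase with $m$ and are stable under adding constants. Their members are called *structured* on $U$, and we write $\mathcal S_m=\mathcal S_m(\Omega)$.

**Assumption $(\mathcal S)$.** The log-hazard $f$ is structured on $\Omega$.

The next lemma, which is essentially classical [19, 11], shows how weak this is.

**Lemma 2.1.** *Let $\varphi_1,\dots,\varphi_j\in\mathcal S_m(U)$ with $j\le d-1$, and let $G$ be smooth near their joint range. Then $G(\varphi_1,\dots,\varphi_j)$ and the first partial derivatives of $\varphi_1$ belong to $\mathcal S_{m'}(U)$, where $m'$ depends only on $m$ and $d$.*

The coordinates are structured, and sums and products are functions of two variables. For $d\ge3$, Assumption $(\mathcal S)$ therefore holds in each of the following cases, with arbitrary smooth components:

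- proportional hazards, $\lambda_Y=\lambda_0(t)e^{g(x)}$;
- accelerated failure times, $\lambda_Y=\lambda_0(te^{g(x)})e^{g(x)}$;
- transformation models, $1-F=G(A(t)+g(x))$, including proportional odds and frailty models;
- additive hazards and Cox models with time-varying coefficients;
- any hazard that does not depend on one of the covariates;
- neural networks of any depth and width with smooth activations.

We finally exclude exceptional censoring and missingness mechanisms. A function is *flat* at a point if it vanishes there with all its derivatives.

**Assumption $(\mathcal G)$.** For every $k$ and every nonzero polynomial $Q$, the function $Q(J^kh,J^k\ell)$ is flat at no point of $\Omega$.

If only log-hazards in a given $\mathcal S_m$ are considered, for instance finitely many of the above models with bounded network size, one polynomial is enough. Lemma A.2 constructs an integer $k_m$ and a nonzero polynomial $Q_m$ that depend only on $m$ and $d$.

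**Assumption $(\mathcal G_m)$.** The function $Q_m(J^{k_m}h,J^{k_m}\ell)$ is flat at no point of $\Omega$.

**Proposition 2.1.**

*(i) Assumption $(\mathcal G)$ holds on a dense $G_\delta$ subset of $C^\infty(\Omega)^2$. It holds almost surely for a random analytic pair whose jets of each order at some fixed point have a Lebesgue density.*

*(ii) Assumption $(\mathcal G_m)$ holds on a dense open set. If $h$ and $\ell$ are networks with one hidden layer of width at least $n_{k_m}$ and a nonpolynomial activation analytic on $\mathbb R$, it holds for almost all weights.*

### 2.2 Identification

Define
$$I=\{\kappa>0:\ \kappa p<1\text{ and }\widetilde D(\kappa p,q)=r\text{ on }\Omega\text{ for some copula }\widetilde D\}.$$

**Theorem 2.1.** *Assume $(\mathcal R)$, $(\mathcal S)$ and $(\mathcal G)$. Consider all equivalent models with a structured log-hazard, with no condition on their copula $\widetilde D$.*

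*(i) Their hazards are exactly the functions $\kappa\lambda_Y$, $\kappa\in I$. Thus every ratio $\lambda_Y(w)/\lambda_Y(w')$ is identified, and the identified set of survival functions is $\{(1-F)^\kappa:\kappa\in I\}$.*

*(ii) The set $I$ is an interval containing $1$, of length at most $\min_\Omega(1-q)/p$.*

*(iii) If $D$ and $\widetilde D$ are real analytic on $(0,1)^2$, then $\kappa=1$ and $\widetilde D=D$.*

*If the true and competing log-hazards are restricted to $\mathcal S_m$, then $(\mathcal G_m)$ can replace $(\mathcal G)$.*

The competing model need not have the same form as the true one. In particular, the MAR counterpart has hazard $\lambda r/q$, so this hazard is either proportional to $\lambda_Y$ or lies in none of the models listed above. The bound in (ii) is a minimum, so a single point where $(1-q)/p$ is small narrows the identified set everywhere. Part (iii) covers the Gaussian, Student, Frank and Gumbel copulas and their finite mixtures, without knowledge of the family. Its proof uses the analytic continuation argument of [2].

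The next result shows that the theorem is sharp.

**Proposition 2.2.** *Let $f,h,\ell$ be smooth, and let $D$ have a positive smooth density on $(0,1)^2$.*

*(i) For every $\gamma\in C^\infty((0,1)^2)$ and all small $|\varepsilon|$, the function $f+\varepsilon\gamma(p,q)$ is the log-hazard of an equivalent model whose copula has a positive smooth density.*

*(ii) If $d=2$ and $(p,q)$ is an embedding of $\Omega$, the same holds for every smooth function close enough to $f$ in $C^2$.*

Taking $\gamma=1$ shows that $1$ is interior to $I$, so the constant cannot be removed. A general $\gamma$ shows that some structure is needed. Taking $\gamma=\Phi^{-1}(v_2)$ shows that a condition on the mechanism is needed: for instance, if $\ell$ is linear, then $f+\varepsilon\ell$ is a Cox model whenever $f$ is. Finally, embeddings form a nonempty open set. With one covariate, even parametric survival models therefore fail to be identified for an open set of mechanisms.

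The method also handles varying copulas, and structure placed on $h$ as in [10].

**Proposition 2.3.** *Assume $(\mathcal R)$.*

*(i) Let $V$ consist of $j\le d-3$ of the coordinates of $w$. Let the true and competing copulas depend continuously on $V$, each true copula being as in $(\mathcal R)$. Under $(\mathcal S)$ and $(\mathcal G)$, an equivalent structured log-hazard differs from $f$ by a function of $V$ only. It equals $f$ if all the copulas are analytic on $(0,1)^2$.*

*(ii) In model (2.1), let $D$ be analytic, let $h$ be structured and nonconstant, and let $\ell$ be structured on no open set. Then the true model is the only equivalent model with an analytic copula and a structured $h$.*

With three covariates, as in the application of [10], part (i) lets the unknown copula change with time.

## 3 Estimation

### 3.1 Stability

From now on we strengthen the condition on the true copula.

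**Assumption $(\mathcal D)$.** The copula $D$ is smooth on $(0,1)^2$, with $\partial_1D>0$.

Write $[\varphi_1,\varphi_2,\varphi_3]=\nabla\varphi_1\wedge\nabla\varphi_2\wedge\nabla\varphi_3$ for the vector of $3\times3$ Jacobian minors of three functions. Since $f-a=\log p$ and $r=D(p,q)$, we have
$$[f-a,r,q]=0. \tag{3.1}$$
The copula has disappeared, and $a,r,q$ are determined by the law of the observations. As an illustration, take two covariates and $f=\log\lambda_0(t)+\beta^\top x$. Equation (3.1) at one time and three covariate values is then a $3\times3$ linear system for $(\lambda_0'(t)/\lambda_0(t),\beta)$.

The next theorem shows that an approximate structured solution of (3.1) is close to $f$, up to a constant, with almost no loss. We write $\|u\|_{C^s}=\max_{|\alpha|\le s}\|\partial^\alpha u\|_\infty$, with suprema over $\Omega$.

**Theorem 3.1.** *Let $d\ge3$ and let the smooth pair $(h,\ell)$ satisfy $(\mathcal G_m)$. There are constants $c$ and $C_s$ such that, for every integer $s\ge c$ and all $\varphi,\widetilde\varphi\in\mathcal S_m$, the function $u=\widetilde\varphi-\varphi-(\widetilde\varphi-\varphi)(0)$ satisfies*
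$$\|u\|_\infty^{1+c/s}\le C_s\,\big\|[u,h,\ell]\big\|_\infty\,\|u\|_{C^s}^{c/s}.$$

The class $\mathcal S_m$ is infinite-dimensional and nonlinear. It contains singular points, such as overparametrized networks, and the inequality holds at these too.

### 3.2 Estimators and Asymptotic Properties

We first estimate the smooth functions
$$g_0(t,x)=f_X(x)\mathbb P(T\ge t|X=x),\qquad g_1=\lambda g_0,\qquad g_2=qg_1,\qquad g_3=rg_1.$$
Let $(e_\alpha)$ be the orthonormal tensor Legendre basis of $L^2(\Omega)$. The coefficients of the four functions are the expectations of
$$\int_0^{\min(T,1)}e_\alpha(t,X)\,dt,\qquad e_\alpha(T,X)\mathbb 1_{\{T\le1\}},\qquad \xi e_\alpha(T,X)\mathbb 1_{\{T\le1\}},\qquad \xi\delta e_\alpha(T,X)\mathbb 1_{\{T\le1\}}.$$
We use standard hard thresholding. The estimator $\widehat g_i$ keeps the empirical coefficients with $|\alpha|\le n$ whose absolute value exceeds $\tau_\alpha=\|e_\alpha\|_\infty n^{-1/2}\log n$. Set
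$$\widehat a=\log(\widehat g_1/\widehat g_0),\qquad \widehat q=\widehat g_2/\widehat g_1,\qquad \widehat r=\widehat g_3/\widehat g_1,\qquad \Delta_n(\varphi)=\big\|[\varphi-\widehat a,\widehat r,\widehat q]\big\|_\infty.$$
The estimator $\widehat f$ is defined in two steps.

1. Let $\widehat m$ be the smallest integer $j$ for which there are $m\le j$ and $\varphi\in\mathcal S_m$ with $\|\varphi\|_{C^{k_m+1}}<j$ and $\Delta_n(\varphi)<n^{-1/4}$.
2. Let $\widehat s$ be the largest $s\in\{1,\dots,n\}$ for which some $\varphi\in\mathcal S_{\widehat m}$ has $\|\varphi\|_{C^s}<\log n$ and $\Delta_n(\varphi)<n^{-1/2+1/s}$. Let $\widehat f$ be such a $\varphi$.

Undefined quantities are set to zero. As the inequalities are strict, the searches may be restricted to countable $C^\infty$-dense subsets, which makes $\widehat f$ measurable.

**Theorem 3.2.** *Assume $(\mathcal R)$, $(\mathcal S)$, $(\mathcal G)$ and $(\mathcal D)$. Almost surely, for every $\varepsilon>0$,*
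$$\sup_{w,w'\in\Omega}\left|e^{\widehat f(w)-\widehat f(w')}-\frac{\lambda_Y(w)}{\lambda_Y(w')}\right|=O(n^{-1/2+\varepsilon}).$$
*If $f\in\mathcal S_m$ for a known $m$ and one takes $\widehat m=m$, then $(\mathcal G_m)$ can replace $(\mathcal G)$.*

The exponent $1/2$ cannot be improved, because $(f+\theta t,h,\ell,D)$ is a regular parametric submodel that satisfies all the assumptions.

The function $\widehat p^{\,\circ}=\exp\{\widehat f-\widehat a-(\widehat f-\widehat a)(0)\}$ estimates $p/p(0)$. Only the number $\sigma_0=p(0)$ remains. We consider two ways to obtain it.

**(a)** The copula is unspecified, and $\mathbb P(\delta=1,T\le1)$ is known or has a $\sqrt n$-consistent estimator, for instance from a validation sample. Calling this value $\widehat\mu$, take $\widehat\sigma=\widehat\mu/\int_\Omega\widehat p^{\,\circ}\widehat g_1$.

**(b)** No outside information is available, and $D=D_\rho$ is Gaussian with unknown $\rho\in(-1,1)$, as in the application of [10]. Let $(\widehat\sigma,\widehat\rho)$ minimize $\|D_\varrho(\min(\sigma\widehat p^{\,\circ},1),\widehat q)-\widehat r\|_\infty$ over $(\sigma,\varrho)\in[0,1]\times[-1,1]$.

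In both cases, put
$$\widehat p=\min(\widehat\sigma\widehat p^{\,\circ},1),\qquad \widehat F(t|x)=1-\exp\Big(-\int_0^t(\widehat p\,e^{\widehat a})(t',x)\,dt'\Big).$$
For a function $\pi:\Omega\to[0,1]$, the generalized Beran estimator of [10] is
$$F_n^\pi(t|x)=1-\prod_{T_{(i)}\le t}\Big(1-\frac{W_{(i)}}{1-\sum_{j<i}W_{(j)}}\Big)^{\pi(T_{(i)},X_{(i)})}.$$
Here the $W_{(i)}$ are the Nadaraya–Watson weights at $x$, for a bounded compactly supported density kernel and a bandwidth $b$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, in case (a) or (b), for every $\varepsilon>0$,*
$$\|\widehat p-p\|_\infty+\|\widehat F-F\|_\infty=O_{\mathbb P}(n^{-1/2+\varepsilon}).$$
*In case (b), $\widehat\rho$ converges to $\rho$ at the same rate. If $x$ is interior, $nb^{d-1}\to\infty$ and $b=O(n^{-\beta})$ for some $\beta>0$, then*
$$\sup_{t\le1}\big|F_n^{\widehat p}(t|x)-F_n^{p}(t|x)\big|=o_{\mathbb P}\big((nb^{d-1})^{-1/2}\big).$$

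Any weak limit of the oracle process $(nb^{d-1})^{1/2}(F_n^p-F)$ is therefore also the limit of the feasible process.

**Remark 3.1.** Exchanging $Y$ and $C$ replaces $h$ by $-h$, $r$ by $q-r$, and $D(v_1,v_2)$ by $v_2-D(1-v_1,v_2)$. This preserves $(\mathcal R)$, $(\mathcal G)$ and $(\mathcal D)$. Corollary 3.1 thus also holds, for the exchanged estimator, when $\log\lambda_C$ is structured and no regression model is assumed for survival. An example is censoring that does not depend on one of the covariates.

## 4 Discussion and Perspectives

Once survival or censoring follows some structured model, the knowledge of a whole copula can generically be replaced by that of one number. Ratios of the structured hazard do not need this number, and for analytic copulas it is identified. A sensitivity analysis over all copulas thus reduces to one over the interval $I$.

The results have limits. Identification rests on functional form and continuous covariates. The rates are pointwise in the model and use infinite smoothness, and their constants deteriorate near the exceptional mechanisms. The estimator shows what is statistically attainable, but it is not a practical algorithm, and we have not analyzed the gradient descent procedure of [10]. Minimax rates under finite smoothness, and efficient procedures based on (3.1) for particular models, remain to be found.

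## A Supplementary Material: Proofs

We use three facts from real algebraic geometry [5, Chapters 2 and 9] and an interpolation inequality [12, Appendix A].

**(F1)** Semialgebraic maps send semialgebraic sets to semialgebraic sets of no larger dimension, and Zariski closure preserves dimension. Hence some nonzero polynomial vanishes on any semialgebraic subset of $\mathbb R^N$ of dimension less than $N$. A proper algebraic subset of an irreducible algebraic set has smaller dimension.

**(F2)** (Łojasiewicz.) If $G_1,G_2$ are continuous semialgebraic functions on a compact semialgebraic set and $G_2=0$ implies $G_1=0$, then $|G_1|^N\le C|G_2|$ for some integer $N\geq 1$ and some $C$.

**(F3)** The domain of a semialgebraic map is a finite union of embedded $C^\infty$ submanifolds, on each of which the map is $C^\infty$.

**(F4)** For $j\le s$, we have $\|u\|_{C^j}\le C_s\|u\|_\infty^{1-j/s}\|u\|_{C^s}^{j/s}$.

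We also use that, by the chain rule, the $k$-jet of a composition is a universal polynomial in the $k$-jets of its components. Note that $n_k\sim k^d/d!$. Below, $C$ denotes a constant that may change from line to line.

**Lemma A.1.** *For $k\ge m$ there is an algebraic set $A_{m,k}\subset\mathbb R^{n_k}$ that contains $J^k\varphi(w)$ for all $U$, $\varphi\in\mathcal S_m(U)$ and $w\in U$, and satisfies*
$$\dim A_{m,k}\le\tbinom{n_m+m}{m}+n_k-n_{k-m}+1=O(k^{d-1}).$$

*Proof.* Fix a nonempty open subset of $U$. Among the nonzero polynomials $P$ for which $P(J^m\varphi)$ vanishes on some nonempty open part of it, choose one of least degree. It is nonconstant, of degree at most $m$.

Order the multi-indices by length and then lexicographically. Let $z_\alpha$ be the highest variable occurring in $P$, and put $P'=\partial P/\partial z_\alpha$. By minimality, $P'(J^m\varphi(w))\ne0$ at some point $w$ of the open set on which $P(J^m\varphi)=0$. Applying $\partial^\beta$ with $\beta\ne0$ to the equation gives
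$$P'(J^m\varphi)\,\partial^{\alpha+\beta}\varphi=\text{a polynomial in the coefficients of $P$ and the derivatives lower than }\partial^{\alpha+\beta}\varphi.$$
By induction, the derivatives $\partial^{\alpha+\beta}\varphi(w)$ with $0<|\beta|\le k-|\alpha|$ are rational functions of the coefficients of $P$ and of the other entries of $J^k\varphi(w)$, with powers of $P'$ as denominators. There are at least $n_{k-m}-1$ such derivatives, and $P$ has $\binom{n_m+m}{m}$ coefficients.

So $J^k\varphi(w)$ lies in the image of one of finitely many rational maps, indexed by $\alpha$, whose domains have at most the stated dimension. Let $A_{m,k}$ be the Zariski closure of these images. It contains the jets at a dense set of points, hence at all points. $\square$

**Proof of Lemma 2.1.** The $k$-jets of $G(\varphi_1,\dots,\varphi_j)$ lie in a fixed polynomial image of $\mathbb R^{\binom{k+j}{j}}\times A_{m,k}^j$. Those of $\partial_i\varphi_1$ lie in a projection of $A_{m,k+1}$. Both sets have dimension $O(k^{d-1})$, which is less than $n_k$ for large $k$. Apply (F1). $\square$

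Let $B_{m,k}$ be the Zariski closure of
$$\{c_1(z-z')+c_2J^k1:\ z,z'\in A_{m,k},\ c_1,c_2\in\mathbb R\}.$$
Its dimension is at most $2\dim A_{m,k}+2$. Since $d\ge3$, we can fix $k_m\ge m$, using the explicit bound of Lemma A.1, such that $k=k_m$ satisfies
$$\tbinom{k+2}{2}+\dim B_{m,k}<n_k. \tag{A.1}$$
For $z=J^ku$ and $y=(J^kh,J^k\ell)$ at a point, let $L(z,y)$ be the $(k-1)$-jet of $[u,h,\ell]$ at that point. The map $L$ is polynomial, and linear in $z$. We write $\nabla z$ for the first-order entries of $z$.

**Lemma A.2.** *Let $k=k_m$. There is a nonzero polynomial $Q_m$ on $\mathbb R^{2n_k}$ such that $z\in B_{m,k}$, $L(z,y)=0$ and $Q_m(y)\ne0$ imply $\nabla z=0$.*

*Proof.* Let $z\in B_{m,k}$ and $L(z,y)=0$, and represent the jets by smooth functions $u,h,\ell$ near a point. Suppose that $\nabla z\ne0$ and $\nabla h\wedge\nabla\ell\ne0$ there. Complete $(h,\ell)$ to local coordinates. The equation $L=0$ says that the derivatives of $u$ in the other coordinates have zero $(k-1)$-jets. The Taylor polynomial of degree $k$ of $u$ in these coordinates is therefore a function $\bar u=\gamma(h,\ell)$. It has $k$-jet $z$, and $\nabla\gamma\ne0$.

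By the implicit function theorem, $h=G(\bar u,\ell)$ or $\ell=G(\bar u,h)$ for a smooth function $G$ of two variables. Thus $y$ lies in one of two fixed polynomial images of
$$\mathbb R^{\binom{k+2}{2}}\times B_{m,k}\times\mathbb R^{n_k}.$$
By (A.1) these have dimension less than $2n_k$, so a nonzero polynomial $Q'$ vanishes on both. Take $Q_m=Q'\,|\nabla h\wedge\nabla\ell|^2$. $\square$

**Proof of Proposition 2.1.** (i) We use the infinite codimension argument of [22]. Fix $k$, and let $M_1,\dots,M_N$ be the monomials of degree at most $k$ in $(J^kh,J^k\ell)$. For $j\ge k$, let $E_j\subset\mathbb R^{2n_j}$ be the algebraic set of $j$-jets of pairs for which the $(j-k)$-jets of $M_1,\dots,M_N$ are linearly dependent. For $j'>j$, the set $E_{j'}$ lies in the preimage of $E_j$ under truncation.

Take any $j$-jet $y$, and choose $k$-jets $y_1,\dots,y_N$ with $\det(M_i(y_l))\ne0$. Hermite interpolation gives a pair of polynomials with jet $y$ at $0$ and jets $y_l$ at $N$ other points. For this pair the $M_i$ are linearly independent polynomials in $w$. Its $j'$-jet at $0$ is therefore outside $E_{j'}$ for all large $j'$.

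Apply this to one $y$ in each irreducible component of $E_j$. The preimage of each component is irreducible and is not contained in $E_{j'}$. By (F1), $E_{j'}$ has larger codimension than $E_j$ whenever the latter is nonempty. So some $E_j$ is empty or has codimension greater than $d$.

The pairs whose $j$-jets avoid this $E_j$ on $\Omega$ form an open set. To see that it is dense, add to any given pair two polynomials of degree at most $j$. The perturbations for which the jet meets $E_j$ form a smooth image of $\Omega\times E_j$ in $\mathbb R^{2n_j}$, hence a null set. On this dense open set, no nontrivial combination of the $M_i$ is flat at any point. Intersecting over $k$ and using Baire's theorem proves the first claim.

A random jet with a density avoids $E_j$ almost surely. For an analytic pair, every nontrivial combination of the $M_i$ is then a nonzero analytic function, hence nowhere flat.

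(ii) Being nowhere flat on a compact set is an open condition in $C^\infty$, and density follows from (i). Let $\chi$ be the activation. The $k$-jets at $0$ of the functions $\chi(\omega^\top w+\omega_0)$ are the vectors $(\omega^\alpha\chi^{(|\alpha|)}(\omega_0))_\alpha$. They span $\mathbb R^{n_k}$, because no derivative of $\chi$ vanishes identically. Networks of width $n_k$ therefore realize every jet. With $k=k_m$, the value of $Q_m$ at $w=0$ is thus a nonzero analytic function of the weights, and is nonzero for almost all of them. For these weights $Q_m(J^kh,J^k\ell)$ is a nonzero analytic function of $w$. $\square$

**Proof of Theorem 2.1.** Mark the quantities of an equivalent model with a tilde. Then $\widetilde q=q$ and $\widetilde p=pe^u$, where $u=\widetilde f-f$. Moreover,
$$\widetilde D(\widetilde p,q)=D(p,q).$$

**Step 1.** Near an interior point where $\nabla p\wedge\nabla q\ne0$, take coordinates $(p,q,y)$ on a box. For $p<p'$ and any $y,y'$, strict monotonicity of $D$ gives
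$$\widetilde D\big(\widetilde p(p,q,y),q\big)=D(p,q)<D(p',q)=\widetilde D\big(\widetilde p(p',q,y'),q\big).$$
Since $\widetilde D$ is nondecreasing, $\widetilde p(p,q,y)<\widetilde p(p',q,y')$. Let $p'\downarrow p$, and then exchange $y$ and $y'$. It follows that $\widetilde p$, and hence $u$, does not depend on $y$. So $[u,h,\ell]=0$ at such points. This also holds where $\nabla p\wedge\nabla q=0$, and therefore on all of $\Omega$.

**Step 2.** Choose $m$ with $f,\widetilde f\in\mathcal S_m$, and let $k=k_m$. Then $J^ku\in B_{m,k}$ everywhere. By Lemma A.2, $\nabla u=0$ wherever $Q_m(J^kh,J^k\ell)\ne0$. This set is dense by $(\mathcal G_m)$, so $u$ is a constant $\log\kappa$, and $\kappa\in I$. Conversely, if $\kappa\in I$, then $(\kappa\lambda_Y,\lambda-\kappa\lambda_Y,q,\widetilde D)$ is an equivalent model. This proves (i).

**Step 3.** Let $\kappa_0,\kappa_1\in I$ have copulas $D^0,D^1$, and let $\kappa=(1-\theta)\kappa_0+\theta\kappa_1$ with $\theta\in[0,1]$. The function
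$$(1-\theta)D^0\big(\min(\kappa_0v_1,1),v_2\big)+\theta D^1\big(\min(\kappa_1v_1,1),v_2\big)$$
is a distribution function on $[0,\infty)\times[0,1]$. At $(p,q)$ it equals $r$, and its margins equal $\kappa p$ and $q$. By Sklar's theorem, $\kappa\in I$. The Fréchet bounds give $r\le\kappa p\le r+1-q$ at every point, which proves (ii).

**Step 4.** Since $\nabla h\wedge\nabla\ell\neq0$ where $Q_m\neq0$, the range of $(p,q)$ contains an open rectangle. On it, $\widetilde D(\kappa v_1,v_2)=D(v_1,v_2)$. By analyticity this extends to all $v_2\in(0,1)$. Letting $v_2\to1$ gives $\kappa=1$. The copulas then agree on an open set, hence everywhere. $\square$

**Proof of Proposition 2.2.** Let $\gamma$ be smooth, supported in a fixed compact subset of $(0,1)^2$, and small in $C^2$. The map $\Theta(v_1,v_2)=(v_1e^{\gamma(v_1,v_2)},v_2)$ is a diffeomorphism of the unit square. It is the identity outside that compact set, and its inverse is $C^2$-close to the identity. So $\widetilde D=D\circ\Theta^{-1}$ equals $D$ near the boundary and has a positive mixed derivative. It is therefore a copula, and $\widetilde D(pe^{\gamma(p,q)},q)=r$. Thus $f+\gamma(p,q)$ is the log-hazard of an equivalent model.

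For (i), apply this to $\varepsilon\gamma$ times a cutoff equal to $1$ on the range of $(p,q)$. For (ii), extend $(p,q)$ to a diffeomorphism from a neighborhood of $\Omega$ into $(0,1)^2$. Extend $\widetilde f-f$ by Stein's operator [21, Chapter VI], which preserves smoothness and is bounded in $C^2$. Multiplying by a fixed cutoff and composing with $(p,q)^{-1}$ gives a suitable $\gamma$. $\square$

**Proof of Proposition 2.3.** (i) By $(\mathcal G)$, the map $(h,\ell,V)$ is a submersion on a dense open set. Step 1 above, with $V$ held fixed, shows that locally on this set $u=\gamma(h,\ell,V)$ with $\gamma$ smooth. If $\partial_1\gamma\ne0$ somewhere, then $h=G(u,\ell,V)$ on an open set. There the $k$-jets of $(h,\ell)$ lie in a polynomial image of
$$\mathbb R^{\binom{k+j+2}{j+2}}\times B_{m,k}\times\mathbb R^{n_k}\times\mathbb R^j,$$
where $f,\widetilde f\in\mathcal S_m$. As $j+2\le d-1$, its dimension is at most $n_k+O(k^{d-1})<2n_k$ for large $k$. This contradicts $(\mathcal G)$. Likewise $\partial_2\gamma=0$, so by continuity $u$ depends on $V$ only. In the analytic case, Step 4 applies for a dense set of values of $V$ and gives $u=0$.

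(ii) Near an interior point where $\nabla h\ne0$, the product $\nabla h\wedge\nabla\ell$ cannot vanish identically. Otherwise $\ell$ would locally be a function of $h$, hence structured. Step 1 thus gives $\widetilde h=G(h,\ell)$ on some coordinate box. If $\partial_2G\ne0$ somewhere, then $\ell$ is locally a smooth function of $(h,\widetilde h)$, hence structured by Lemma 2.1. So $\widetilde p$ is a function of $p$ alone on the box. Continuation in $v_2$ as in Step 4 gives $\widetilde p=p$ there, and then $\widetilde D=D$. Strict monotonicity gives $\widetilde p=p$ on $\Omega$. $\square$

**Proof of Theorem 3.1.** Let $k=k_m$, $\psi=Q_m(J^kh,J^k\ell)$ and $\eta=\|[u,h,\ell]\|_\infty$. We may assume $u\ne0$. All multiples of $u$ have their jets in $B_{m,k}$, so we first normalize $\|u\|_{C^{k+1}}=1$.

**Step 1.** By Lemma A.2, (F2) applies to $|\nabla z|\,|Q_m(y)|$ and $|L(z,y)|$ on the set where $z\in B_{m,k}$, $|z|_\infty\le1$ and $|y|_\infty\le\|h\|_{C^k}+\|\ell\|_{C^k}$. The $C^k$ norm of $[u,h,\ell]$ is bounded, so by (F4) its $C^{k-1}$ norm is at most $C\eta^{1/k}$. Hence
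$$|\nabla u(w)|\,|\psi(w)|\le C\eta^{1/(kN)}\qquad(w\in\Omega). \tag{A.2}$$

**Step 2.** By $(\mathcal G_m)$ and compactness, there is $\nu$ such that $|J^\nu\psi|$ is bounded away from zero on $\Omega$. For $\zeta\le1/2$, each $w$ is a vertex of a cube of side $\zeta$ inside $\Omega$. By rescaling and equivalence of norms on polynomials, the Taylor polynomial of degree $\nu$ of $\psi$ at $w$ reaches modulus $\zeta^\nu/C$ on this cube. The remainder is $O(\zeta^{\nu+1})$, uniformly in $w$. So for $\zeta$ below a fixed $\zeta_0$, the cube contains a point where $|\psi|\ge\zeta^\nu/C$. Applying (A.2) at that point and using $\|u\|_{C^2}\le1$, we obtain
$$|\nabla u(w)|\le C\zeta+C\zeta^{-\nu}\eta^{1/(kN)}.$$
Put $\theta=1/(kN(\nu+1))$ and $\zeta=\eta^\theta$. This gives $\|\nabla u\|_\infty\le C\eta^\theta$. The bound is trivial if $\eta^\theta\ge\zeta_0$, and follows by letting $\zeta\to0$ if $\eta=0$. Since $u(0)=0$, removing the normalization yields
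$$\|u\|_\infty\le C\eta^\theta\|u\|_{C^{k+1}}^{1-\theta}. \tag{A.3}$$

**Step 3.** The exponent $\theta$ may be small, but (A.3) is homogeneous in $u$ and can be improved by interpolation. Let $Z=\|u\|_{C^s}/\|u\|_\infty\ge1$. For $s\ge k+1$, (F4) gives $\|u\|_{C^{k+1}}\le C_s\|u\|_\infty Z^{(k+1)/s}$. Insert this in (A.3), divide by $\|u\|_\infty^{1-\theta}$ and raise to the power $1/\theta$. We find
$$\|u\|_\infty\le C_s\,\eta\,Z^{c/s},\qquad c=(k+1)/\theta,$$
which is the claim. $\square$

**Proof of Theorem 3.2.**

**Step 1.** Let $\vartheta_\alpha$ be the coefficients of some $g_i$. By Hoeffding's inequality, an empirical coefficient differs from $\vartheta_\alpha$ by more than $\tau_\alpha/2$ with probability at most $2e^{-(\log n)^2/8}$. By the Borel–Cantelli lemma, almost surely this happens for no $|\alpha|\le n$ once $n$ is large. We work on this event from now on.

For $0<\varepsilon<1$, the error of each thresholded coefficient is at most
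$$2\min(|\vartheta_\alpha|,\tau_\alpha)\le2|\vartheta_\alpha|^\varepsilon\tau_\alpha^{1-\varepsilon}.$$
Legendre coefficients of a smooth function decay faster than any power of $|\alpha|$, so for large $n$ this bound also holds when $|\alpha|>n$. The norms $\|e_\alpha\|_{C^1}$ grow polynomially. Summing over $\alpha$ gives $\|\widehat g_i-g_i\|_{C^1}=O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. As $g_0,g_1>0$, the total $C^1$ error $\epsilon_n$ of $(\widehat a,\widehat q,\widehat r)$ has the same order.

By (3.1), for every $\varphi$,
$$[\varphi-a,r,q]=[\varphi-f,r,q]=\partial_1D(p,q)\,\Phi'(h)\,\Phi'(\ell)\,[\varphi-f,h,\ell].$$
The scalar factor is bounded away from zero on $\Omega$. Hence, for large $n$,
$$\Delta_n(f)\le C\epsilon_n,\qquad \big\|[\varphi-f,h,\ell]\big\|_\infty\le C\Delta_n(\varphi)+C(1+\|\varphi\|_{C^1})\epsilon_n. \tag{A.4}$$

**Step 2.** We show that eventually $\widehat m\le j_0$ and $f\in\mathcal S_{\widehat m}$, for a fixed $j_0$. Let $f\in\mathcal S_{m_0}$. By (A.4), any integer $j_0>\max(m_0,\|f\|_{C^{k_{m_0}+1}})$ is eventually admissible in the definition of $\widehat m$. It remains to prove that $f\in\mathcal S_j$ whenever $\widehat m=j$ infinitely often.

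Along a subsequence, the functions in the definition of $\widehat m$ lie in one class $\mathcal S_m$ with $m\le j$. Let $k=k_m$. By the Arzelà–Ascoli theorem we may assume that they converge in $C^k$ to some $\varphi$. We may also assume that their polynomials, scaled to unit norm, converge. Then $P(J^m\varphi)=0$ for a nonzero $P$ of degree at most $m$. Moreover $J^k\varphi\in A_{m,k}$ everywhere, and $[\varphi-f,h,\ell]=0$ by (A.4).

A priori $\varphi$ is only $C^k$, so we first prove that it is smooth on a dense open set. Fix jets $(z_0,y)$ with $Q_m(y)\ne0$. By Lemma A.2, all $z\in A_{m,k}$ with $L(z-z_0,y)=0$ have the same gradient. Where such $z$ exist, this gradient defines a map $\Psi(z_0,y)$, which is semialgebraic by (F1). On the dense open set $O$ of interior points where $Q_m(J^kh,J^k\ell)\ne0$, we thus have
$$\nabla\varphi=\Psi(J^kf,J^kh,J^k\ell).$$
Pull back the manifolds given by (F3) under the smooth map $(J^kf,J^kh,J^k\ell)$. This covers $O$ by finitely many locally closed sets. A locally closed set with empty interior is nowhere dense, so their interiors have dense union. On these interiors $\varphi$ is $C^\infty$.

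On any ball contained in one of them, $\varphi$ and $f$ both belong to the class $\mathcal S_{m'}$ of that ball, where $m'=\max(m,m_0)$. Lemma A.2 and $(\mathcal G_{m'})$ give $\nabla\varphi=\nabla f$ there. By continuity, $\varphi-f$ is constant on $\Omega$. Hence $f\in\mathcal S_m\subset\mathcal S_j$.

If $\widehat m=m$ is fixed in advance, this step is not needed and we put $j_0=m$.

**Step 3.** Fix $s\ge c$, with $c$ from Theorem 3.1 for $\mathcal S_{j_0}$. By Step 2 and (A.4), $f$ eventually meets the conditions defining $\widehat s$ at the value $s$. Thus $\widehat s\ge s$, which implies
$$\|\widehat f\|_{C^s}<\log n,\qquad\Delta_n(\widehat f)<n^{-1/2+1/s}.$$
Let $u=\widehat f-f-(\widehat f-f)(0)$. By (A.4) and Theorem 3.1,
$$\|u\|_\infty^{1+c/s}=O\big(n^{-1/2+1/s}(\log n)^{c/s}\big).$$
Since $s$ is arbitrary and $c$ does not depend on it, $\|u\|_\infty=O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. $\square$

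**Proof of Corollary 3.1.** The previous proof gives $\|\widehat p^{\,\circ}-p/\sigma_0\|_\infty=O(n^{-1/2+\varepsilon})$. In case (a), the rate for $\widehat\sigma$ follows from $\mathbb P(\delta=1,T\le1)=\int_\Omega pg_1$.

In case (b), consider the continuous function
$$M(\sigma,\varrho)=\big\|D_\varrho\big(\min(\sigma p/\sigma_0,1),q\big)-r\big\|_\infty.$$
The range of $(p,q)$ contains a segment $\{v_1\}\times\Lambda$, with $\Lambda$ an open interval. Suppose that $M(\sigma,\varrho)=0$, and put $v_1'=\min(\sigma v_1/\sigma_0,1)$. Then $D_\varrho(v_1',\cdot)=D_\rho(v_1,\cdot)$ on $\Lambda$. The right side has slope strictly between $0$ and $1$, which excludes $\varrho=\pm1$. Analytic continuation to $v_2\to1$ gives $v_1'=v_1$, so $\sigma=\sigma_0$. Then $\varrho=\rho$, because $D_\varrho$ is strictly increasing in $\varrho$.

On the segment, the derivatives in $\sigma$ and $\varrho$ at $(\sigma_0,\rho)$ of the function inside the norm are
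$$\frac{v_1}{\sigma_0}\,\Phi\Big(\frac{\Phi^{-1}(v_2)-\rho\,\Phi^{-1}(v_1)}{\sqrt{1-\rho^2}}\Big)\qquad\text{and}\qquad\phi_\rho\big(\Phi^{-1}(v_1),\Phi^{-1}(v_2)\big),$$
where $\phi_\rho$ is the bivariate normal density. Both are positive and analytic in $v_2$. As $v_2\to1$, the first has a positive limit and the second tends to zero. They are therefore linearly independent on $\Lambda$. A Taylor expansion near $(\sigma_0,\rho)$ and compactness elsewhere give
$$|\sigma-\sigma_0|+|\varrho-\rho|\le C\,M(\sigma,\varrho).$$
Copulas are $1$-Lipschitz in each argument, so the empirical criterion is uniformly within $O(n^{-1/2+\varepsilon})$ of $M$. This gives the rate for $(\widehat\sigma,\widehat\rho)$. The rates for $\widehat p$ and $\widehat F$ follow in both cases.

Finally, the product of the bases in $F_n^\pi(t|x)$ telescopes to $1-H_n(t|x)$, where $H_n(t|x)=\sum_{T_{(i)}\le t}W_{(i)}$. Taking logarithms gives
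$$\sup_{t\le1}\big|F_n^{\widehat p}(t|x)-F_n^p(t|x)\big|\le\|\widehat p-p\|_\infty\,\big|\log(1-H_n(1|x))\big|.$$
Since $H_n(1|x)\to\mathbb P(T\le1|X=x)<1$ in probability, the right side is $O_{\mathbb P}(n^{-1/2+\varepsilon})$. Choosing $\varepsilon<\beta(d-1)/2$ completes the proof. $\square$
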